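\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[top=2.5cm, bottom=3cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\K{\mathbb{K}}
\def\e{\varepsilon}
\newcommand\ex[1]{\langle #1\rangle}
\newcommand\co[1]{\mathopen{\rangle}#1\mathclose{\langle}}

\title{\bf A short proof of the localization\\ of eigenspaces in cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Struski and Tabor that a dominating operator on a finite-dimensional cone-space has a spectral gap, and that its two spectral subspaces lie in the contracting and the expanding cone. The proof consists in choosing the longest vector of an orbit. It uses neither the invariance of the cones nor a preliminary localization of the spectrum, and it is the same for real and complex spaces.

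\bigskip

\noindent{\bf Key words and phrases:} eigenspaces, cone condition, dominating operator, spectral gap, maximum principle.\\[0.2em]
{\bf 2020 Mathematics Subject Classification:} 15A18, 37D30, 65F15.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

Rigorous computations with matrices often require enclosures of both eigenvalues and eigenvectors. The Gerschgorin discs \cite{G} enclose the eigenvalues. To enclose the eigenvectors, Struski and Tabor \cite{ST} used a cone condition, related to those of Newhouse \cite{N} and of Ku\l aga and Tabor \cite{KT}. They cover a finite-dimensional space by two cones and attach to an operator a contraction rate $\alpha$ and an expansion rate $\beta$. Their main results \cite[Theorem 4.1 and Corollary 4.1]{ST} say that if $\alpha<\beta$, then no eigenvalue has modulus strictly between $\alpha$ and $\beta$, and each of the two resulting spectral subspaces lies in its own cone. With Zgliczy\'nski they later added bounds for the norm of the operator on these subspaces \cite[Theorem 3.3]{STZ}.

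The proofs in \cite{ST} and \cite{STZ}, which are the only ones we know, follow the same plan. The cones are shown to be invariant, by reference to \cite[Proposition 2.1]{KT}. A separate lemma establishes the spectral gap. Then the cone estimates are iterated, forward for the operator and backward for a restriction of it, and the resulting growth rates are compared with the spectral radius formula.

Our aim is to show that these steps can be replaced by a single choice of a longest vector. From linear algebra we keep only the spectral decomposition and the criterion for the powers of a matrix to tend to zero. The gap comes out at the end as a consequence. This also takes care of non-real eigenvalues of real operators, which the proof of \cite[Lemma 4.1]{ST} does not address, since it starts from an eigenvector in the given space.

The paper is organized as follows. The next subsection describes the idea. Section 2 contains the definitions and the two textbook facts which we use. In Section 3 we prove the localization theorem and deduce the enclosure of an eigenvector. The last section applies the theorem to a real matrix with non-real eigenvalues.

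\subsection{Basic Idea}

Rescale the operator so that $\alpha<1<\beta$. Then a nonzero vector of the expanding cone is shorter than its image, and a nonzero vector of the contracting cone is shorter than each of its preimages. Every vector is in one of the cones, so the longest vector of an orbit cannot have a neighbour on both sides. It must be the endpoint of the orbit, and the side on which its neighbour is missing tells us to which cone it belongs.

This is a discrete maximum principle, and we claim no novelty for the principle itself. The property that each vector is stretched either forward or backward in time underlies the uniform expansivity of Eisenberg and Hedlund \cite{EH}, and maxima of rescaled distances along orbits are a standard tool for expansive maps (see for example \cite{A}). The idea of assuming expansion and co-expansion in place of the invariance of cones is due to Newhouse \cite{N}. Our contribution is the shorter route to the results of \cite{ST}.

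\section{Cones and Dominating Maps}

In this section we recall the setting of \cite{ST}. Throughout, $\K$ is $\R$ or $\C$, and $r>0$ is fixed.

\begin{definition}
A {\em cone-space} is a finite-dimensional vector space $E$ over $\K$ with two semi-norms $\co{\cdot}$ and $\ex{\cdot}$ whose maximum is a norm. We equip it with the {\em $r$-norm}
\[
\|x\|_r:=\max\big(\co{x},\; r\ex{x}\big).
\]
The {\em $r$-contracting cone} $C$ and the {\em $r$-expanding cone} $X$ are
\[
C:=\{x\in E:\ \co{x}\geq r\ex{x}\},\qquad X:=\{x\in E:\ \co{x}\leq r\ex{x}\}.
\]
\end{definition}

Both cones are closed under multiplication by scalars, and $E=C\cup X$. A product $E_1\times E_2$ of finite-dimensional normed spaces is a cone-space with $\co{x}:=\|x_1\|$ and $\ex{x}:=\|x_2\|$ for $x=(x_1,x_2)$.

\begin{definition}
The {\em contraction rate} and the {\em expansion rate} of a linear operator $A\colon E\to E$ are
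\begin{align*}
\alpha&:=\inf\{R\geq0:\ \|Ax\|_r\leq R\|x\|_r\text{ whenever }Ax\in C\},\\
\beta&:=\sup\{R\geq0:\ \|Ax\|_r\geq R\|x\|_r\text{ whenever }x\in X\}.
\end{align*}
The operator $A$ is {\em $r$-dominating} if $\alpha<\beta$.
\end{definition}

In \cite{ST} the objects $C$, $X$, $\alpha$, $\beta$ are written $\co{E}_r$, $\ex{E}_r$, $\co{A}_r$, $\ex{A}_r$. The value $\beta=\infty$ is allowed; it occurs only if $X=\{0\}$. By definition, for $x\neq0$ we have
\begin{align}
Ax\in C&\implies\|Ax\|_r\leq\alpha\|x\|_r,\label{con}\\
x\in X&\implies\|Ax\|_r\geq\beta\|x\|_r.\label{exp}
\end{align}

By eigenvalues we always mean the complex roots of the characteristic polynomial, also when $\K=\R$. We use two standard consequences of the Jordan theorem.

\begin{itemize}
\item[(J1)] For $t\in(0,\infty]$ there is a unique decomposition $E=E_{<t}\oplus E_{\geq t}$ into $A$-invariant subspaces such that the eigenvalues of $A$ on $E_{<t}$ have modulus less than $t$, and those on $E_{\geq t}$ have modulus at least $t$ (primary decomposition, see \cite[Section 6.8]{HK}). The subspace $E_{\leq t}$, for $t\geq 0$, is defined in the same way. If no eigenvalue satisfies $s<|\lambda|<t$, where $0\leq s<t$, then $E_{\leq s}=E_{<t}$.
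\item[(J2)] The powers of an operator $T$ on a finite-dimensional normed space tend to zero if and only if all eigenvalues of $T$ have modulus less than $1$ \cite[Theorem 5.6.12]{HJ}. In particular no eigenvalue exceeds the operator norm $\|T\|$ in modulus (consider $T/t$ with $t>\|T\|$).
\end{itemize}

\section{The Main Results}

The following theorem contains \cite[Lemma 4.1 and Theorem 4.1]{ST}, as well as the norm bounds of \cite[Theorem 3.3]{STZ}.

\begin{theorem}\label{main}
Let $E$ be a finite-dimensional real or complex cone-space and let $A\colon E\to E$ be $r$-dominating, with rates $\alpha<\beta$. Then $A$ has no eigenvalue with $\alpha<|\lambda|<\beta$, and
\[
E=E_{\leq\alpha}\oplus E_{\geq\beta},\qquad E_{\leq\alpha}\subset C,\qquad E_{\geq\beta}\subset X.
\]
Moreover, for $x\neq0$,
\begin{align*}
x\in E_{\leq\alpha}&\implies x\notin X\ \text{ and }\ \|Ax\|_r\leq\alpha\|x\|_r,\\
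x\in E_{\geq\beta}&\implies x\notin C\ \text{ and }\ \|Ax\|_r\geq\beta\|x\|_r.
\end{align*}
\end{theorem}

\begin{proof}
By (J1), $E=V\oplus W$ with $V:=E_{<\beta}$ and $W:=E_{\geq\beta}$. Choose $\gamma\in(\alpha,\beta)$ larger than the moduli of all eigenvalues of $A|_V$, and put $B:=A/\gamma$. Then $B$ is invertible on $W$, and by (J2) we have $B^n\to0$ on $V$ and $B^{-n}\to0$ on $W$. Since $\alpha<\gamma<\beta$, inequalities \eqref{exp} and \eqref{con} show that for $y\neq0$:
\begin{itemize}
\item[(a)] if $y\in X$, then $\|By\|_r>\|y\|_r$;
\item[(b)] if $y\in C$ and $y=Bz$, then $\|z\|_r>\|y\|_r$.
\end{itemize}

Let $0\neq x\in V$. The sequence $x,Bx,B^2x,\ldots$ tends to zero, so it has a longest term $y=B^nx\neq0$. By (a), $y\notin X$. Hence $y\in C$, and (b) forces $n=0$. Thus $x\in C\setminus X$.

Let $0\neq x\in W$. The sequence $x,B^{-1}x,B^{-2}x,\ldots$ in $W$ likewise has a longest term $y=B^{-n}x\neq0$. By (b), $y\notin C$. Hence $y\in X$, and (a) forces $n=0$. Thus $x\in X\setminus C$.

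Now $A(V)\subset V\subset C$ and $W\subset X$, so \eqref{con} holds on $V$ and \eqref{exp} holds on $W$. In particular $A|_V$ has norm at most $\alpha$, so its eigenvalues have modulus at most $\alpha$. Therefore $A$ has no eigenvalue with $\alpha<|\lambda|<\beta$, and $V=E_{\leq\alpha}$.
\end{proof}

\begin{remark}
The semi-norms played no part in the proof. It applies to any norm on $E$ and any two sets $C$, $X$ which cover $E$, contain $0$ and are closed under multiplication by positive scalars, provided that \eqref{con} and \eqref{exp} hold with $0\leq\alpha<\beta$. For instance, one may use the Euclidean norm and the two cones defined by the sign of a quadratic form.
\end{remark}

In a product space the theorem also determines the dimensions of the spectral subspaces. Part ii) below contains \cite[Corollary 4.1]{ST}.

\begin{corollary}\label{cor}
Let $A$ be an $r$-dominating operator on a finite-dimensional cone-space $E=E_1\times E_2$, with rates $\alpha<\beta$.
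\begin{itemize}
\item[i)] The coordinate projections $E_{\leq\alpha}\to E_1$ and $E_{\geq\beta}\to E_2$ are isomorphisms.
\item[ii)] Let $E=\K\times\K^{N-1}$, with the maximum norm on both factors, and let $r=1/\e$. Then $A$ has exactly one eigenvalue $\lambda$ with $|\lambda|\leq\alpha$. It is algebraically simple, it belongs to $\K$, and its eigenspace is spanned by a vector
\[
(1,u_2,\ldots,u_N)^T\in\K^N\quad\text{with}\quad|u_j|<\e\ \text{ for }j=2,\ldots,N.
\]
In particular the real and imaginary parts of each $u_j$ lie in $[-\e,\e]$.
\end{itemize}
\end{corollary}

\begin{proof}
The kernels $\{0\}\times E_2$ and $E_1\times\{0\}$ of the coordinate projections lie in $X$ and $C$, respectively. By Theorem \ref{main}, both maps in i) are therefore injective. Since $\dim E_{\leq\alpha}+\dim E_{\geq\beta}=\dim E_1+\dim E_2$, both are bijective.

In case ii) it follows that $E_{\leq\alpha}$ is an invariant line, spanned by a vector $(1,u)$. This is an eigenvector for some $\lambda\in\K$ with $|\lambda|\leq\alpha$. The other $N-1$ eigenvalues, counted with multiplicity, are those of $A$ on $E_{\geq\beta}$, and have modulus at least $\beta>\alpha$. Finally, $(1,u)\notin X$ means that $\|u\|_\infty<1/r=\e$.
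\end{proof}

\section{Applications}

We end with a case in which one of the spectral subspaces contains no eigenvector.

\begin{example}
Consider $E=\R^2\times\R$ with the maximum norm on $\R^2$, and let
\[
A=\begin{bmatrix}0&-1&1\\1&0&0\\1&0&5\end{bmatrix},\qquad r=3.
\]
Thus $\|x\|_r=\max(|x_1|,|x_2|,3|x_3|)$. If $Ax\in C$, then
\[
\|Ax\|_r=\max(|x_3-x_2|,|x_1|)\leq\tfrac43\|x\|_r.
\]
If $x\in X$, then $|x_1|\leq3|x_3|=\|x\|_r$, and so
\[
\|Ax\|_r\geq3|x_1+5x_3|\geq5\|x\|_r-3\|x\|_r=2\|x\|_r.
\]
Hence $\alpha\leq\frac43<2\leq\beta$. By Theorem \ref{main} and Corollary \ref{cor}, the matrix $A$ has an invariant plane on which its eigenvalues have modulus at most $\frac43$, and every nonzero vector of this plane satisfies
\[
|x_3|<\tfrac13\max(|x_1|,|x_2|).
\]
The characteristic polynomial $\lambda^3-5\lambda^2-5$ has only one real root, and this root exceeds $5$. So both eigenvalues on the plane are non-real.
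\end{example}

\end{document}
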